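# A Weak-to-Strong Convergence Principle for Inertial Methods in Split Variational Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent inertial methods are usually analysed one at a time, under a safeguard that makes the inertial term negligible. We prove two general principles that need no safeguard.

The first concerns multi-step methods with constant coefficients that evaluate each of finitely many operators once per iteration. Under an elementary regularity condition, which is necessary for weak convergence, three properties are equivalent: weak convergence for all averaged operators with a common fixed point; strong convergence to the minimum-norm solution, for the same operators, under every vanishing nonsummable Tikhonov damping; and absence of cycles for contractions of Euclidean spaces with a common fixed point.

The second allows coefficients varying in a compact set and varying quasi-nonexpansive operators with a demiclosedness property. Damping then gives strong convergence whenever the undamped method has bounded orbits and vanishing residuals for all sequences of nonexpansive matrices of one fixed size.

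As an application, we remove the safeguard from a method of Nwawuru and Chukwuemeka for split variational inclusions and nonexpansive semigroups, provided that the averaging times tend to infinity and the parameters satisfy an explicit inequality. The inequality is sharp for the version with one nonexpansive mapping.

**Keywords:** Split variational inclusion problem, Inertial method, Common fixed point, Tikhonov regularization, Periodic orbit.

**MSC2020:** 47H09, 47J25, 65K15, 93D30.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. Let $\{T(s)\}_{s\ge0}$ be a nonexpansive semigroup on $H_1$ with common fixed point set $F(T)$. Consider the problem
$$\text{find }x\in F(T)\ \text{ with }\ 0\in B_1x\ \text{ and }\ 0\in B_2(Ax).\tag{1.1}$$

Byrne et al. [2] solved the two inclusions by a weakly convergent resolvent iteration. Kazmi and Rizvi [3] added a nonexpansive mapping and obtained strong convergence from a viscosity term. Che and Li [4] treated semigroups with stepsizes that do not use $\|A\|$. Nwawuru and Chukwuemeka [1] combined these ideas with Polyak's inertia [5]:
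$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=J_\lambda^{B_1}(w_n-\gamma_nA^*r_n),\qquad r_n=(I-J_\lambda^{B_2})Aw_n,\\ x_{n+1}=(1-\theta_n-\beta_n)w_n+\theta_n\bar T_{t_n}u_n.\end{cases}\tag{1.2}$$
Here $J_\lambda^B=(I+\lambda B)^{-1}$ with $\lambda>0$, and $\bar T_tx=\frac1t\int_0^tT(s)x\,ds$. The Tikhonov term $-\beta_nw_n$ is meant to select the solution of minimum norm. The inertial factors obey the safeguard
$$\alpha_n\|x_n-x_{n-1}\|=o(\beta_n).\tag{1.3}$$

**Remark 1.1.** This widely used approach has two limitations.

1. Under (1.3), inertia is an error of smaller order than the damping. Yet [1, Assumption 3.2(1) and Remark 3.3(b)] asks for factors that stay away from zero, oscillate, and can be chosen without measuring the last step.
2. Each new arrangement of operators and inertial terms needs a new proof, and these proofs do not say which arrangements can work.

We therefore ask whether weak convergence of an inertial method, however it was established, already implies strong convergence of its damped version.

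Much is known without inertia. Bauschke and Combettes [6] made Fejér monotone methods strongly convergent by additional projections, and damping works for averaged iterations [7, 8]. Inertial methods are generally not Fejér monotone. Their weak convergence is studied in [9–11], and strong convergence of particular schemes in [12–14]. For general schemes, one can search for Lyapunov certificates [15, 16] or for cycles [17]. The failure of one search does not by itself imply the success of the other.

We prove the following results.

- **Theorem 4.1** treats regular schemes (Definition 3.1) with constant coefficients, applied to fixed averaged operators that have a common fixed point and are each evaluated once per iteration. Over all such data, boundedness, weak convergence and strong convergence after damping are equivalent. They fail exactly when some contractions of a Euclidean space, all fixing the origin, produce a cycle.
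- **Theorem 4.2** treats coefficients varying in a compact set and varying quasi-nonexpansive operators with a demiclosedness property. It deduces strong convergence from boundedness and vanishing residuals on linear test problems. No Lyapunov function is assumed.
- **Corollary 4.3** removes (1.3) from (1.2) when $t_n\to\infty$ and the parameter bounds satisfy (4.12).

The closest antecedent of Theorem 4.1 that we know is due to Kharitenko and Scherer [19]. They proved that multipliers of Zames–Falb type [18] give an exact stability test for a stable linear system in feedback with a slope-restricted gradient, when all dimensions are allowed. We also use duality and interpolation, together with the homotopy idea of [20]. Here there are several operators, solutions need not be unique, and the linear part has the eigenvalue $1$. The resulting singularity at frequency zero is the main difficulty. The norm constructed for Theorem 4.2 develops ideas from the theory of infinite matrix products [21, 22].

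Section 2 collects the tools, and Section 3 describes the algorithms and assumptions. Section 4 contains the theorems and proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Let $H$ be a real Hilbert space. Real matrices act on tuples $z=(z^1,\dots,z^m)\in H^m$ in the usual way. For $b\in\mathbb R^m$ and $x\in H$, write $bx=(b_1x,\dots,b_mx)$, and let $\mathbf 1$ be a vector of ones. A real quadratic form extends to tuples in $H$ when products are replaced by inner products, and inequalities between forms are preserved. We regard $\mathbb C^J$ as a real Hilbert space. The constant $C$ may change from line to line.

For $\nu\ge0$, put
$$\sigma_\nu(y,g)=2\langle y,g\rangle-(1+\nu)\|g\|^2=\|y\|^2-\|y-g\|^2-\nu\|g\|^2.$$

**Definition 2.1.** A map $U:H\to H$ is *averaged* if, for some $\nu>0$,
$$\sigma_\nu\big(x-y,(I-U)x-(I-U)y\big)\ge0\qquad(x,y\in H).\tag{2.1}$$
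It is a *contraction* if its Lipschitz constant is less than $1$. Resolvents and contractions are averaged.

**Lemma 2.2** (see [24]).

(i) (Demiclosedness) If $U$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.

(ii) (Opial) If $\|x_n-p\|$ converges for every $p$ in a nonempty set $\Phi$, and all weak cluster points lie in $\Phi$, then $x_n$ converges weakly to a point of $\Phi$.

(iii) (Kirszbraun) A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant.

**Lemma 2.3** ([25]). If $F(T)\ne\emptyset$ and $h\ge0$, then $\bar T_tx-T(h)\bar T_tx\to0$ as $t\to\infty$, uniformly on bounded sets.

**Lemma 2.4** (strict Kalman–Yakubovich–Popov lemma [26]). Let $\mathcal A,\mathcal B$ be real matrices, where $\mathcal A$ has spectral radius less than $1$, and let $\mathcal Q$ be a real quadratic form. Suppose that
$$\mathcal Q\big((e^{\mathrm i\omega}I-\mathcal A)^{-1}\mathcal Bv,\,v\big)<0$$
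for all real $\omega$ and complex $v\ne0$. Then there are a real quadratic form $\mathcal P$ and $\delta>0$ such that
$$\mathcal P(\mathcal A\chi+\mathcal Bg)-\mathcal P(\chi)+\mathcal Q(\chi,g)\le-\delta\|\chi\|^2\quad\text{for all }\chi,g.$$

The next lemma replaces the usual two-case argument of Maingé [23].

**Lemma 2.5.** Let $\beta_n>0$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varepsilon>0$. Let $W_n\ge0$ satisfy $W_{n+1}\le W_n+C\beta_n(1+W_n)$ for large $n$. Suppose that there is no subsequence along which
$$W_n\ge\varepsilon\quad\text{and}\quad\liminf\frac{W_{n+1}-W_n}{\beta_n}\ge0.\tag{2.2}$$
Then $\limsup W_n\le\varepsilon$.

*Proof.* There is $\kappa>0$ such that $W_{n+1}\le W_n-\kappa\beta_n$ for all large $n$ with $W_n\ge\varepsilon$. Hence $W_n<\varepsilon$ infinitely often. From below $\varepsilon$ the sequence can jump only to $\varepsilon+o(1)$, and above $\varepsilon$ it decreases. ∎

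## 3 The Main Result

We now specify the methods to which the two principles apply.

**Definition 3.1.** A *scheme* with $m$ stored points and $r$ operators is a quadruple of real matrices $(M,N,P,Q)$, of sizes $m\times m$, $m\times r$, $r\times m$ and $r\times r$, such that $M\mathbf 1=\mathbf 1$, $P\mathbf 1=\mathbf 1$ and $Q$ is strictly lower triangular. It is *regular* if $M^n\to\mathbf 1\ell^{\mathsf T}$ for some $\ell\in\mathbb R^m$ and all entries of $c=N^{\mathsf T}\ell$ are positive.

Let $\mathcal F$ be a nonempty compact set of schemes with the same $m$ and $r$.

**Assumption 3.2.** The set $\Phi\subset H$ is nonempty, closed and convex. The maps $U_{i,n}:H\to H$, $1\le i\le r$, satisfy:

(i) $\|U_{i,n}x-p\|\le\|x-p\|$ for $x\in H$ and $p\in\Phi$;

(ii) if $n_k\to\infty$ and, for every $i$, $y_k^i\rightharpoonup x$ and $y_k^i-U_{i,n_k}y_k^i\to0$, then $x\in\Phi$.

By *averaged data* we mean averaged maps $U_{i,n}=U_i$, independent of $n$, whose common fixed point set $\Phi$ is nonempty. They satisfy Assumption 3.2.

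**Assumption 3.3.**

(i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

(ii) $G:H\to H$ is Lipschitz and $\mu$-strongly monotone, with $\mu>0$. We denote by $x^*$ the unique point of $\Phi$ such that $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in\Phi$.

(iii) For the vector $b\in\mathbb R^m$ there are $b_0>0$ and $k_0\ge1$ such that the first entry of $M_k\cdots M_1b$ is at least $b_0$ whenever $k\ge k_0$ and the $M_j$ come from $\mathcal F$.

**Algorithm 3.4.** Choose $z_0\in H^m$.

**Step 1.** Select $(M_n,N_n,P_n,Q_n)\in\mathcal F$. For $i=1,\dots,r$ in turn, compute
$$y_n^i=(P_nz_n-Q_ng_n)^i,\qquad g_n^i=y_n^i-U_{i,n}y_n^i.$$
The *residual* is $\rho_n=\|g_n\|+\|z_n-\mathbf 1z_n^1\|$.

**Step 2.** In the *undamped* method, set $z_{n+1}=M_nz_n-N_ng_n$. In the *damped* method, set
$$z_{n+1}=M_nz_n-N_ng_n-\beta_nf_n,\tag{3.1}$$
where the $f_n\in H^m$ are any vectors satisfying $\|f_n-b\,Gz_n^1\|\le C\rho_n$ with $C$ independent of $n$.

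Since $M\mathbf 1=\mathbf 1$ and $P\mathbf 1=\mathbf 1$, we always have
$$\|M_nz_n-N_ng_n-z_n\|+\|y_n-\mathbf 1z_n^1\|\le C\rho_n.\tag{3.2}$$

**Remark 3.5.** (a) Schemes include sequential and parallel evaluations, relaxation, and any finite number of inertial terms in past iterates or past operator values. A solvable problem (1.1) is represented by the averaged data $J_\lambda^{B_1}$, $I-\gamma A^*(I-J_\lambda^{B_2})A$ and $(I+\bar T_1)/2$, where $\gamma>0$ and $\gamma\|A\|^2<2$.

(b) The choice $b=\mathbf 1$ always satisfies Assumption 3.3(iii). With $G=I$, the point $x^*$ is the element of minimum norm in $\Phi$, and (3.1) includes plain Tikhonov damping:
$$z_{n+1}=(1-\beta_n)(M_nz_n-N_ng_n).\tag{3.3}$$
Other choices of $G$ give Halpern, viscosity and hybrid steepest descent [27] terms. For a single regular scheme, Assumption 3.3(iii) says that $\ell^{\mathsf T}b>0$.

(c) A scheme is necessarily regular if, for all linear averaged data on $\mathbb R$, every undamped orbit tends to some $\mathbf 1p$ with $p\in\Phi$. Taking every $U_i=I$ gives $M^n\to\mathbf 1\ell^{\mathsf T}$. Now replace one $U_i$ by $(1-t)I$ with small $t>0$, so that $\Phi=\{0\}$. If $c_i=0$, then $\ell^{\mathsf T}z_n$ is constant. If $c_i<0$, the iteration has an eigenvalue $1-tc_i+O(t^2)>1$. Both cases contradict convergence.

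## 4 Convergence Analysis

For a regular scheme, define $K(\zeta)=P(\zeta I-M)^{-1}N+Q$ for $|\zeta|\ge1$, $\zeta\ne1$. The linear relations of the undamped method have the solutions
$$g_n=\zeta^nv,\qquad z_n=-(\zeta I-M)^{-1}Ng_n,\qquad y_n=-K(\zeta)g_n\qquad(v\in\mathbb C^r).\tag{4.1}$$
For $\omega\notin2\pi\mathbb Z$, put
$$s_i^\nu(\omega,v)=\sigma_\nu\big(-(K(e^{\mathrm i\omega})v)^i,\ v^i\big).$$

**Theorem 4.1.** Let $\mathcal F$ consist of one regular scheme. The following are equivalent.

(a) For all averaged data in every Hilbert space, every undamped orbit converges weakly to $\mathbf 1p$ for some $p\in\Phi$.

(b) For all such data, every undamped orbit is bounded.

(c) There is no nonconstant periodic undamped orbit when the $U_i$ are contractions of a Euclidean space that fix $0$.

(d) For every $\nu>0$ there are $L\ge1$, numbers $\kappa_{i\tau}\ge0$ and $\delta>0$ such that
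$$\sum_{i=1}^r\Big(c_i+\sum_{\tau=1}^L\kappa_{i\tau}(1-\cos\tau\omega)\Big)s_i^\nu(\omega,v)\le-\delta|v|^2\qquad(\omega\notin2\pi\mathbb Z,\ v\in\mathbb C^r).\tag{4.2}$$

(e) For all averaged data in every Hilbert space and all $\beta_n$ satisfying Assumption 3.3(i), every orbit of (3.3) converges strongly to $\mathbf 1x^*$, where $x^*$ has minimum norm in $\Phi$.

If these conditions hold, then for averaged data every undamped orbit satisfies $\sum\rho_n^2<\infty$, and under Assumption 3.3 every orbit of (3.1) converges strongly to $\mathbf 1x^*$.

*Proof.* Clearly (a) implies (b) and (c). Steps I–III show that each of (b) and (c) implies (d). Steps IV and V deduce (a), (e) and the final assertions from (d). Step VI shows that (e) implies (c).

Let $\Omega_q=\{2\pi k/q:1\le k<q\}$. A *spectral cycle* is a nonempty finite list $(\omega_j,v_j)_{j\le J}$ in $\Omega_q\times(\mathbb C^r\setminus\{0\})$, for some $q\ge2$, such that for some $\nu>0$
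$$\sum_j(1-\cos\tau\omega_j)\,s_i^\nu(\omega_j,v_j)\ge0\qquad(1\le i\le r,\ \tau\ge1).\tag{4.3}$$

**Step I: A spectral cycle contradicts both (b) and (c).**

Take $t>0$ small and $\varrho\ge1$ close to $1$. Put
$$\zeta_j=\varrho e^{\mathrm i\omega_j},\qquad\hat y_j=-(I+tK(\zeta_j))^{-1}K(\zeta_j)v_j,\qquad\hat g_j=v_j+t\hat y_j.$$
Then $\hat y_j=-K(\zeta_j)\hat g_j$. Write $[w]_{i\tau}=\sum_j(1-\cos\tau\omega_j)|w_j^i|^2$.

If $[v]_{i\tau}>0$, then (4.3) gives $[\hat y-\hat g]_{i\tau}<[\hat y]_{i\tau}$ at $(t,\varrho)=(0,1)$, and hence nearby. If $[v]_{i\tau}=0$, then $[\hat y-\hat g]_{i\tau}=(1-t)^2[\hat y]_{i\tau}$. These quantities are periodic in $\tau$, so there is $k<1$ with
$$[\hat y-\hat g]_{i\tau}\le k^2[\hat y]_{i\tau}\quad\text{for all }i,\tau.$$
Averaging over a period gives $\sum_j|\hat y_j^i-\hat g_j^i|^2\le k^2\sum_j|\hat y_j^i|^2$.

In $H=\mathbb C^J$, take the direct sum of the solutions (4.1) with $(\zeta,v)=(\zeta_j,\hat g_j)$. We have
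$$|\zeta_j^{n+\tau}-\zeta_j^n|^2=\varrho^{2n}\big[(\varrho^\tau-1)^2+2\varrho^\tau(1-\cos\tau\omega_j)\big].$$
Hence the assignment $0\mapsto0$, $y_n^i\mapsto y_n^i-g_n^i$ is well defined and $k$-Lipschitz. Extend it to a contraction $U_i$ by Lemma 2.2(iii). Then $z_n$ is an undamped orbit.

If $z_0=0$, all $y_n$ and $g_n$ would vanish, and so would the $v_j$. Thus $\|z_n\|=\varrho^n\|z_0\|>0$. For $\varrho>1$ the orbit is unbounded. For $\varrho=1$ it is periodic with mean zero, and therefore nonconstant.

**Step II: If there is no spectral cycle, a weak form of (4.2) holds.**

Fix $q\ge2$, and consider the convex cone generated by the vectors
$$\big((1-\cos\tau\omega)s_i^0(\omega,v)\big)_{i\le r,\ 1\le\tau\le q/2},\qquad\omega\in\Omega_q,\ v\in\mathbb C^r.$$
It misses the open positive orthant, since otherwise (4.3) would hold for small $\nu$. By separation there are numbers $\kappa^q_{i\tau}\ge0$, with total sum $1$, such that the functions $d_i^q(\omega)=\sum_\tau\kappa_{i\tau}^q(1-\cos\tau\omega)$ satisfy $\sum_id_i^qs_i^0\le0$ on $\Omega_q\times\mathbb C^r$.

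Pass to a subsequence of $q\to\infty$ along which $\kappa_{i\tau}^q\to a_{i\tau}$ and $\sum_\tau\kappa_{i\tau}^q\to\bar a_i$. Then $\sum_\tau a_{i\tau}\le\bar a_i$ and $\sum_i\bar a_i=1$. Define the continuous functions
$$d_i(\omega)=\bar a_i-\sum_{\tau\ge1}a_{i\tau}\cos\tau\omega=d_i(0)+\sum_{\tau\ge1}a_{i\tau}(1-\cos\tau\omega).$$
Here $d_i(0)\ge0$, and not all $d_i$ vanish identically. If $d_i\not\equiv0$, its zeros modulo $2\pi$ are finitely many rational multiples of $2\pi$.

The Fourier coefficients of the positive measures $q^{-1}\sum_{\omega\in\Omega_q}d_i^q(\omega)\delta_\omega$ converge to those of $d_i(\omega)\,d\omega/2\pi$, so these measures converge weakly. Test them against $\varphi(\omega)s_i^0(\omega,v)$, where $\varphi\ge0$ is continuous and vanishes near $0$, and sum over $i$. This gives
$$\sum_id_i(\omega)s_i^0(\omega,v)\le0\qquad(\omega\notin2\pi\mathbb Z,\ v\in\mathbb C^r).\tag{4.4}$$

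**Step III: If there is no spectral cycle, (d) holds.**

By regularity, $K(\zeta)-\mathbf 1c^{\mathsf T}/(\zeta-1)$ extends continuously to the unit circle and is real at $\zeta=1$. Hence
$$s_i^0(\omega,v)=\cot(\omega/2)\operatorname{Im}\big(v^i\,\overline{c^{\mathsf T}v}\big)+\tilde s_i(\omega,v),\tag{4.5}$$
where $\tilde s_i$ is a Hermitian form in $v$, continuous on the circle, whose matrix at $\omega=0$ is real. The singular terms cancel in $\sum_ic_is_i^0$.

Let $\psi(\omega)$ be the component of $d(\omega)=(d_i(\omega))_i$ orthogonal to $c$. When $\psi\ne0$, insert $v=c/|c|^2\pm\mathrm i\psi/|\psi|$ in (4.4). This gives $|\cot(\omega/2)|\,|\psi|\le C|d|$, and therefore
$$|\psi(\omega)|\le C|\omega|\,|d(\omega)|\qquad(\omega\in\mathbb R).\tag{4.6}$$
It follows that $d(0)=d_0c$ for some $d_0\ge0$, and that $d(\omega)/|d(\omega)|\to c/|c|$ as $\omega\to0$. In particular, no $d_i$ vanishes identically.

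For real $v$ the singular term in (4.5) is zero. Dividing (4.4) by $|d(\omega)|$ and letting $\omega\to0$ gives $\sum_ic_i\tilde s_i(0,v)\le0$. This extends to complex $v$ because the matrix is real.

Fix $\nu>0$. The functions
$$\Theta_0=\sum_ic_is_i^\nu,\qquad\Theta_{i\tau}=(1-\cos\tau\omega)s_i^\nu$$
extend continuously to the compact space $X=(\mathbb R/2\pi\mathbb Z)\times\{|v|=1\}$. They satisfy $\Theta_0(0,v)<0$, $\Theta_{i\tau}(0,v)=0$ and $|\Theta_{i\tau}|\le C\tau$.

Suppose that (d) fails for this $\nu$. Then $\Theta_0+\operatorname{cone}\{\Theta_{i\tau}\}$ contains no strictly negative function. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ on $X$ for which $\Theta_0$ and all $\Theta_{i\tau}$ have nonnegative integrals. Let $\pi'$ be its restriction to $\{\omega\ne0\}$. The values at $\omega=0$ show that
$$\pi'\ne0,\qquad\int\Theta_0\,d\pi'\ge0,\qquad\int\Theta_{i\tau}\,d\pi'\ge0.\tag{4.7}$$

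We want to sum these inequalities with the weights $a_{i\tau}$. Since $\sum\tau a_{i\tau}$ may diverge, we smooth first. For a standard normal variable $Z$, put $d^\varepsilon(\omega)=\mathbb E\,d(\omega+\varepsilon Z)$, and define $\psi^\varepsilon$ in the same way. Then
$$F_\varepsilon:=\sum_i\big(d_i^\varepsilon(\omega)-d_i^\varepsilon(0)\big)s_i^\nu=\sum_{i,\tau}a_{i\tau}e^{-\varepsilon^2\tau^2/2}\Theta_{i\tau}.$$
The series converges uniformly, so $\int F_\varepsilon\,d\pi'\ge0$. By (4.6),
$$|\psi^\varepsilon(\omega)|\le C(|\omega|+\varepsilon),\qquad|(\psi^\varepsilon)'(\omega)|=\varepsilon^{-1}\big|\mathbb E[Z\psi(\omega+\varepsilon Z)]\big|\le C(1+|\omega|/\varepsilon).$$
The first bound for $|\omega|\ge\varepsilon$ and the second for $|\omega|\le\varepsilon$ give $|\psi^\varepsilon(\omega)-\psi^\varepsilon(0)|\le C|\omega|$. By (4.5), the functions $F_\varepsilon$ are therefore uniformly bounded.

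Let $\varepsilon\to0$ by dominated convergence, add $d_0\int\Theta_0\,d\pi'\ge0$, and use (4.4):
$$0\le\int\sum_id_is_i^\nu\,d\pi'\le-\nu\int\sum_id_i(\omega)|v^i|^2\,d\pi'.$$
Thus $\pi'$ is carried by frequencies at which some $d_i$ vanishes, and these lie in a single set $\Omega_q$. At each such frequency, write the matrix $\int vv^*\,d\pi'$ as a finite sum of positive matrices of rank one. Then (4.7) yields a spectral cycle, which is a contradiction.

**Step IV: Condition (d) gives a Lyapunov function and weak convergence.**

Take averaged data, a common $\nu$ in (2.1), and the numbers supplied by (d). Put $\xi_n=\ell^{\mathsf T}z_n$ and $\eta_n=z_n-\mathbf 1\xi_n$. The linear relations of the undamped method become
$$\xi_{n+1}=\xi_n-c^{\mathsf T}g_n,\qquad\eta_{n+1}=(M-\mathbf 1\ell^{\mathsf T})\eta_n-(N-\mathbf 1c^{\mathsf T})g_n,\qquad y_n=\mathbf 1\xi_n+P\eta_n-Qg_n.$$
Thus $\chi_n=(\eta_n,g_n,\dots,g_{n+L-1})$ satisfies $\chi_{n+1}=\mathcal A\chi_n+\mathcal Bg_{n+L}$. The matrix $\mathcal A$ is block triangular, with diagonal blocks $M-\mathbf 1\ell^{\mathsf T}$ and a nilpotent shift, so its spectral radius is less than $1$.

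Consider the expression
$$\|\xi_{n+1}-p\|^2-\|\xi_n-p\|^2+\sum_ic_i\sigma_\nu(y_n^i-p,g_n^i)+\frac12\sum_{i,\tau}\kappa_{i\tau}\sigma_\nu(y_{n+\tau}^i-y_n^i,\ g_{n+\tau}^i-g_n^i).$$
The terms containing $\xi_n-p$ cancel. So, on every solution of the linear relations, it equals a fixed real quadratic form $\mathcal Q(\chi_n,g_{n+L})$. On (4.1) with $\zeta=e^{\mathrm i\omega}$ and $p=0$, it equals the left side of (4.2). The bound $-\delta|v|^2$ extends to $\omega=0$ by continuity, and Lemma 2.4 supplies a form $\mathcal P$.

Let $\Psi$ be the undamped iteration map, and let $\chi(z)$ be the value of $\chi_0$ on the undamped orbit from $z$. The map $\chi$ is Lipschitz and vanishes at $\mathbf 1p$ for $p\in\Phi$. For such $p$, all the $\sigma_\nu$ terms above are nonnegative. Hence, with a new $\delta>0$,
$$E_p(z):=\|\ell^{\mathsf T}z-p\|^2+\mathcal P(\chi(z))\quad\text{satisfies}\quad E_p(\Psi z)\le E_p(z)-\delta\|\chi(z)\|^2.\tag{4.8}$$

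The form $\mathcal P$ may be indefinite. We claim nevertheless that, for some $\delta_1>0$,
$$E_p(z)\ge\delta_1\|z-\mathbf 1p\|^2.\tag{4.9}$$
For $t\in[0,1]$, the maps $I-t(I-U_i)$ satisfy (2.1) with the same $\nu$. They give functions $\chi^t$ and $E_p^t$ obeying (4.8) with the same $\mathcal P$ and $\delta$. The map $\chi^t$ is built from finitely many linear operations and the Lipschitz maps $t(I-U_i)$, which vanish at $p$. Therefore
$$|E_p^t(z)-E_p^{t'}(z)|\le C_1|t-t'|\,\|z-\mathbf 1p\|^2.$$

Suppose that $E_p^t\ge0$ everywhere. Then (4.8) gives $E_p^t\ge\delta\|\chi^t\|^2$, while by definition $E_p^t\ge\|\ell^{\mathsf T}z-p\|^2-C\|\chi^t\|^2$. Since $\chi^t$ contains $\eta$, these two bounds give (4.9) for $E_p^t$, with $\delta_1$ independent of $t$. Consequently $E_p^{t'}\ge0$ whenever $|t'-t|\le\delta_1/C_1$.

At $t=0$ we have $g_n=0$ and $\chi_n\to0$, so (4.8) gives $E_p^0\ge0$. Finitely many increments reach $t=1$, which proves (4.9).

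Now $\rho_n\le C\|\chi_n\|$, and (4.8)–(4.9) give $\sum\|\chi_n\|^2<\infty$. Thus $\sum\rho_n^2<\infty$, and $\|\xi_n-p\|$ converges for every $p\in\Phi$. By (3.2) and Lemma 2.2(i)–(ii), (a) follows.

**Step V: Condition (d) gives strong convergence of (3.1).**

Let $z_n$ be a damped orbit. Put $E_n=E_{x^*}(z_n)$, $\chi_n=\chi(z_n)$, $\xi_n=\ell^{\mathsf T}z_n$ and $b_*=\ell^{\mathsf T}b>0$. Since $\chi$ is Lipschitz,
$$E_{x^*}(z-e)\le E_{x^*}(z)-2\langle\ell^{\mathsf T}e,\ell^{\mathsf T}z-x^*\rangle+C\|e\|\,\|\chi(z)\|+C\|e\|^2.$$
Apply this with $z=\Psi z_n$ and $e=\beta_nf_n$. By (3.2), (4.9) and the condition on $f_n$,
$$\|\Psi z_n-z_n\|+\|\ell^{\mathsf T}f_n-b_*G\xi_n\|\le C\|\chi_n\|,\qquad\|f_n\|\le C(1+\sqrt{E_n}).$$
Together with (4.8), this gives
$$E_{n+1}\le E_n-\delta\|\chi_n\|^2-2b_*\beta_n\langle G\xi_n,\xi_n-x^*\rangle+C\beta_n\|\chi_n\|(1+\sqrt{E_n})+C\beta_n^2(1+E_n).$$
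Use Young's inequality, strong monotonicity, and $\|\xi_n-x^*\|^2\ge E_n-C\|\chi_n\|^2$. For large $n$ we obtain
$$E_{n+1}\le(1-b_*\mu\beta_n)E_n-\tfrac\delta2\|\chi_n\|^2+2b_*\beta_n\langle Gx^*,x^*-\xi_n\rangle+C\beta_n^2.$$

The growth hypothesis of Lemma 2.5 thus holds for $W_n=E_n$. Along a subsequence satisfying (2.2), we would have
$$b_*\mu E_n+\frac{\delta}{2\beta_n}\|\chi_n\|^2\le2b_*\langle Gx^*,x^*-\xi_n\rangle+o(1).$$
The right side is at most $C\sqrt{E_n}+o(1)$. So $E_n$ is bounded and $\chi_n\to0$ along this subsequence, and the weak cluster points of $\xi_n$ along it lie in $\Phi$. The upper limit of the right side is then at most $0$, contradicting $E_n\ge\varepsilon$. Hence $E_n\to0$, and $z_n\to\mathbf 1x^*$. In particular, (e) holds.

**Step VI: Condition (e) implies (c).**

Suppose that contractions $U_i$ of a Euclidean space fix $0$ and produce a nonconstant periodic orbit $\bar z_n$. Let $Y_i$ be the finite set consisting of $0$ and the points at which this orbit evaluates $U_i$.

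Let $S$ be the iteration matrix obtained when every operator is $(1-t)I$. The simple eigenvalue $1$ of $M$ moves to $1-t\sum_ic_i+O(t^2)$. We can therefore fix a small $t>0$ for which $S$ has spectral radius less than $1$.

On small balls around the points $y\in Y_i$, define $U_i'(y+h)=U_iy+(1-t)h$. If the balls are small enough, this is a contraction on their union. Extend it by Lemma 2.2(iii), and run (3.3) with these maps from $\bar z_0$. As long as $e_n=z_n-\bar z_n$ is small,
$$e_{n+1}=(1-\beta_n)Se_n-\beta_n\bar z_{n+1}.$$
If $\sup_k\beta_k$ is small enough, induction gives $\|e_n\|\le C\sup_k\beta_k$ for all $n$. The orbit then stays close to the cycle and does not converge, so (e) fails. ∎

Self-adaptive stepsizes and varying parameters require a second principle.

**Theorem 4.2.** Let $\mathcal F$ be a compact set of schemes. Suppose that every undamped orbit in $\mathbb R^{m+r}$ is bounded and satisfies $\rho_n\to0$, for all choices of schemes in $\mathcal F$ and of linear nonexpansive maps $U_{i,n}$. Then the following hold in every Hilbert space.

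(a) Under Assumption 3.2, every undamped orbit converges weakly to $\mathbf 1p$ for some $p\in\Phi$.

(b) Under Assumptions 3.2 and 3.3, every orbit of (3.1) converges strongly to $\mathbf 1x^*$.

*Proof.* A scheme in $\mathcal F$ together with $r$ linear nonexpansive maps defines a *linear step* $z\mapsto Sz$, whose residual is a seminorm in $z$. Steps and residuals are uniformly bounded on the unit ball. A *linear orbit* is a sequence generated by such steps. Let $V_0(z)$ be the supremum of $\|z_n\|$ over all $n\ge0$ and all linear orbits from $z$. For $k\ge1$, let $V_k(z)$ be the supremum of the mean of $k$ residuals with distinct indices on one such orbit.

**Step I: There are $K_0<\infty$ and $\varepsilon_k\to0$ such that $V_0(z)\le K_0\|z\|$ and $V_k(z)\le\varepsilon_k\|z\|$.**

If $\|u\|\le\|y\|$, a linear nonexpansive map of rank at most one sends $y$ to $u$. Hence any linear orbit can be copied into $\mathbb R^{m+r}$ without changing its norms or residuals: at each step, extend the isometry from the span of the entries of $z_n$ to the span of those of $z_n$ and $g_n$. So we may assume here that $H=\mathbb R^{m+r}$.

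The first bound is a standard argument (compare [21]). On the subspace $X_0=\{V_0<\infty\}$ we have $V_0\le K_0\|\cdot\|$. From any $z\notin X_0$, some finite orbit reaches an arbitrarily large point. Its last state outside $X_0$ is then also arbitrarily large. Repeating this construction produces an unbounded orbit, so $X_0=H^m$.

The seminorms $V_1\ge V_2\ge\cdots$ converge uniformly on bounded sets to a seminorm $V_\infty$. Suppose that $a=V_\infty(z)>0$. For large $k$, select $k$ residuals on an orbit from $z$ with sum at least $ka-1$. Let $z'$ be the state following the first selected residual that is at least $a/2$, and let $k'$ selected residuals remain. Their sum is at least
$$(k+k')a/2-1-V_1(z),$$
and each is at most $V_1(z)$. Hence $k'\to\infty$ and $V_{k'}(z')\ge a-o(1)$ as $k\to\infty$. Since $z'$ stays bounded, $V_\infty(z')\ge a-o(1)$.

We can thus pass a residual of size at least $a/2$ with an arbitrarily small loss in $V_\infty$. Repeating this with total loss below $a/2$ gives an orbit with infinitely many residuals at least $a/4$, which is a contradiction. So $V_\infty=0$, and the second bound follows.

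**Step II: Construction of a decreasing norm, and proof of (a).**

On $H^m$, for any $H\neq\{0\}$, put $V=V_0+\sum_{k\ge1}2^{-k}V_k$. Then $\|z\|\le V(z)\le C_0\|z\|$. Invariance under the orthogonal maps of $H$ gives $V(\mathbf 1x)=\bar v\|x\|$ for some $\bar v>0$.

For a linear step with residual $\rho$, we have $V_k(Sz)\le V_k(z)$ for all $k\ge0$. For $k\ge1$, selecting the first residual also gives $kV_k(z)\ge\rho+(k-1)V_k(Sz)$. Consequently
$$V(Sz)\le V(z),\qquad\rho\le\varepsilon_k\|z\|+k2^k\big(V(z)-V(Sz)\big)\quad(k\ge1).\tag{4.10}$$

Given any orbit of Algorithm 3.4 and $p\in\Phi$, choose linear nonexpansive maps $\Lambda_{i,n}$ with $\Lambda_{i,n}(y_n^i-p)=U_{i,n}y_n^i-p$. Let $S_n$ be the resulting linear steps. In the undamped case, $z_n-\mathbf 1p$ is a linear orbit. By (4.10), $V(z_n-\mathbf 1p)$ converges and $\rho_n\to0$, so $\|z_n^1-p\|$ converges. Now (3.2), Assumption 3.2(ii) and Lemma 2.2(ii) give (a).

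**Step III: An inequality for the damped orbit.**

Take $p=x^*$ and $e_n=z_n-\mathbf 1x^*$. Then
$$e_{n+1}=S_ne_n-\beta_nf_n,\qquad\|f_n\|\le C(1+\|e_n\|).$$
Write $S_{n,k}=S_{n+k-1}\cdots S_n$, with $S_{n,0}=I$. Fix $\varepsilon>0$ and an integer $L>k_0$ to be chosen below, and put
$$W_n=\frac1L\sum_{k=0}^{L-1}V(S_{n,k}e_n).$$
Choose $j_{n,k}\in H^m$ such that $\langle j_{n,k},\cdot\rangle\le V$, with equality at $S_{n+1,k}e_{n+1}$. Then $\|j_{n,k}\|\le C_0$, and
$$W_{n+1}\le W_n-\frac{V(e_n)-V(S_{n,L}e_n)}L-\frac{\beta_n}L\sum_{k=0}^{L-1}\langle j_{n,k},S_{n+1,k}f_n\rangle.\tag{4.11}$$
Since $\|e_n\|\le LW_n$, the growth hypothesis of Lemma 2.5 holds.

**Step IV: Proof of (b).**

Suppose that a subsequence satisfies (2.2), and take limits along it. Since $\|e_n\|\ge\varepsilon/C_0$, we have $\|f_n\|\le C_\varepsilon\|e_n\|$, with $C_\varepsilon$ independent of $L$. By (4.11), $V(e_n)-V(S_{n,L}e_n)=o(\|e_n\|)$. By (4.10), the first $L$ residuals of the linear orbit $(S_{n,k}e_n)_k$ are $o(\|e_n\|)$.

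Put $R_n=\|z_n^1-x^*\|$ and $h_n=(z_n^1-x^*)/R_n$. Then $\|e_n\|/R_n\to\sqrt m$, so $R_n$ stays away from zero. By (3.2),
$$S_{n,k}e_n=R_n(\mathbf 1h_n+o(1))\quad(k\le L),\qquad\Lambda_{i,n+k}h_n-h_n\to0\quad(k<L).$$
We draw three consequences.

First, the sum $\bar j_{n,k}$ of the entries of $j_{n,k}$ satisfies $\|\bar j_{n,k}\|\le\bar v$ and $\langle\bar j_{n,k},h_n\rangle\to\bar v$. Hence $\bar j_{n,k}-\bar vh_n\to0$.

Second, $\|\Lambda^*h-h\|^2\le2-2\langle\Lambda h,h\rangle$ whenever $\|\Lambda\|\le1=\|h\|$. So $\Lambda_{i,n+k}^*h_n-h_n\to0$. Up to a vanishing error, $S_{n+k}$ therefore acts on the inner products with $h_n$ as $M_{n+k}$ does. If $\phi_{n,k}$ is the first entry of $S_{n+1,k}f_n$, this gives
$$\langle\phi_{n,k},h_n\rangle=(M_{n+k}\cdots M_{n+1}b)_1\,\langle Gz_n^1,h_n\rangle+o(R_n).$$

Third,
$$\liminf\frac{\langle Gz_n^1,h_n\rangle}{R_n}\ge\mu+\liminf\frac{\langle Gx^*,z_n^1-x^*\rangle}{R_n^2}\ge\mu.$$
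Indeed, the last quotient tends to zero along any further subsequence with $R_n\to\infty$. Along one with $R_n$ bounded, $\rho_n\to0$ and the weak cluster points of $z_n^1$ lie in $\Phi$.

By Step I, the mean of $\|S_{n+1,k}f_n-\mathbf 1\phi_{n,k}\|$ over $k<L$ is at most $\varepsilon_L\|f_n\|$. Use Assumption 3.3(iii) for $k\ge k_0$, and bound each remaining term in the sum in (4.11) by $C_0K_0\|f_n\|$. We obtain
$$\liminf\frac1{LR_n}\sum_{k=0}^{L-1}\langle j_{n,k},S_{n+1,k}f_n\rangle\ge\bar vb_0\mu\Big(1-\frac{k_0}L\Big)-C'_\varepsilon\Big(\frac{k_0}L+\varepsilon_L\Big),$$
where $C_\varepsilon'$ depends on neither $L$ nor the subsequence. Choose $L$ so that the right side is positive. Then (4.11) contradicts (2.2).

Lemma 2.5 now gives $\limsup W_n\le\varepsilon$ along the whole sequence. In particular, $e_n$ and $f_n$ are bounded, and
$$\|e_{n+L}\|\le\|S_{n,L}e_n\|+o(1)\le W_n+o(1).$$
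Since $\varepsilon$ is arbitrary, $e_n\to0$. ∎

**Corollary 4.3.** Suppose that (1.1) has a solution, $t_n\to\infty$, and $\beta_n$ satisfies Assumption 3.3(i). For some $\epsilon>0$, let $\epsilon\le\gamma_n\le\|r_n\|^2/\|A^*r_n\|^2$ whenever $r_n\ne0$. Let $0\le\bar\alpha<1$ and $0<\underline\theta\le\bar\theta<1$ satisfy
$$\bar\theta\le\frac{(1-\bar\alpha)^2}{1-\bar\alpha+2\bar\alpha^2}.\tag{4.12}$$
Then, for arbitrary $\alpha_n\in[0,\bar\alpha]$ and $\theta_n\in[\underline\theta,\bar\theta]$, the sequence (1.2) converges strongly to the solution of minimum norm.

The same holds when the semigroup and its means are replaced by one nonexpansive mapping $T$. For that version, (4.12) is necessary for the conclusion to hold for all data.

The bound (4.12) is known from the weak convergence theory for constant parameters [11]. Here equality and arbitrary oscillation are both allowed. For example, with $\theta_n=1/2$, any factors $\alpha_n\in[0,1/3]$ can be used.

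*Proof.* Take $z_n=(x_n,x_{n-1})$, $r=1$, and the schemes
$$M=\begin{pmatrix}1+\alpha&-\alpha\\1&0\end{pmatrix},\qquad N=\begin{pmatrix}\theta\\0\end{pmatrix},\qquad P=(1+\alpha,\,-\alpha),\qquad Q=0.$$
The damping is $f_n=(w_n,0)$, with $G=I$ and $b=(1,0)$. Assumption 3.3(iii) holds with $b_0=1$, because $\alpha\ge0$. We verify the other hypotheses of Theorem 4.2.

**Step I: Assumption 3.2.** Let $\Phi$ be the solution set, which is closed and convex. For $w\in H_1$, put
$$r(w)=(I-J_\lambda^{B_2})Aw,\qquad v=w-\gamma A^*r(w),\qquad u=J_\lambda^{B_1}v,\qquad U_nw=\bar T_{t_n}u.$$
Here $\gamma=\gamma_n$ at $w=w_n$, and $\gamma=\|r(w)\|^2/\|A^*r(w)\|^2\ge\|A\|^{-2}$ at other points with $r(w)\ne0$. For $p\in\Phi$, firm nonexpansiveness gives $\langle A^*r(w),w-p\rangle\ge\|r(w)\|^2$. So the denominator is nonzero, and
$$\|U_nw-p\|^2\le\|w-p\|^2-\gamma\|r(w)\|^2-\|u-v\|^2,\qquad\|v-w\|^2\le\gamma\|r(w)\|^2.$$

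Suppose that $w\rightharpoonup x$ and $w-U_nw\to0$ along a sequence with $n\to\infty$. Then $r(w)$, $v-w$, $u-v$ and $u-\bar T_{t_n}u$ all tend to zero. Lemma 2.3 gives $u-T(h)u\to0$ for every $h$, and Lemma 2.2(i) gives $x\in\Phi$. For a single mapping $T$, Lemma 2.3 is not needed.

**Step II: The linear test.** Put $\nu=(1-\bar\theta)/\bar\theta$, and define $a\in(0,1)$ by $\nu(1-a)^2=a(1+a)$. Then (4.12) says that $\bar\alpha\le a$. On a linear orbit,
$$\|x_{n+1}\|^2\le\|w_n\|^2-\nu\|x_{n+1}-w_n\|^2.$$
Write $v_n=x_n-x_{n-1}$, $D_n=\|x_n\|^2-\|x_{n-1}\|^2$, $q_n=\alpha_n/a\in[0,1]$ and $k=\nu(1-a)$. We have the identities
$$\|w_n\|^2=\|x_n\|^2+\alpha_nD_n+\alpha_n(1+\alpha_n)\|v_n\|^2,$$
$$\nu\|v_{n+1}-\alpha_nv_n\|^2=k\|v_{n+1}\|^2-k\alpha_nq_n\|v_n\|^2+\nu a\|v_{n+1}-q_nv_n\|^2.$$
Since $1+\alpha_n+kq_n\le1+a+k=k/a$, they give
$$D_{n+1}+k\|v_{n+1}\|^2\le\alpha_nD_n+kq_n\|v_n\|^2-\nu a\|v_{n+1}-q_nv_n\|^2.$$

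Following [10], let $s_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots$. Then $s_n=1+\alpha_ns_{n+1}$ and $1\le s_n\le1/(1-a)$. Put
$$E_n=\|x_{n-1}\|^2+s_n\big(D_n+k\|v_n\|^2\big)=\|x_{n-1}+s_nv_n\|^2+s_n(k+1-s_n)\|v_n\|^2.$$
Here $k+1-s_n\ge a^2/(1-a)>0$. Multiply the preceding inequality by $s_{n+1}$ and use $s_n-q_ns_{n+1}\ge1-q_n$. This gives
$$E_{n+1}\le E_n-k(1-q_n)\|v_n\|^2-\nu a\|v_{n+1}-q_nv_n\|^2.$$
Hence $x_n$ is bounded and $v_{n+1}-v_n\to0$. For every fixed $j$ we then have $x_{n+j}-x_n=jv_n+o(1)$, so $v_n\to0$. Finally, $g_n=(w_n-x_{n+1})/\theta_n\to0$. Theorem 4.2 now applies.

**Step III: Sharpness.** Suppose that (4.12) fails. Take constant parameters $\alpha=\bar\alpha$ and $\theta=\bar\theta$, so that $\alpha(1+\alpha)>\nu(1-\alpha)^2$. Let $H_1=H_2=\mathbb C$, $A=I$ and $B_1=B_2=0$. For $\zeta$ near $1$, put
$$\Lambda=\frac{\zeta^2}{(1+\alpha)\zeta-\alpha},\qquad\kappa=1+\frac{\Lambda-1}\theta,\qquad Tx=\kappa x.$$
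Then $\zeta^n$ is an undamped orbit. For $|\zeta|=1$, direct calculation gives
$$\theta(1-|\kappa|^2)\,|(1+\alpha)\zeta-\alpha|^2=|\zeta-1|^2\big(\alpha(1+\alpha)-\nu|\zeta-\alpha|^2\big).$$
For $\zeta\ne1$ close to $1$ on the circle, we therefore have $|\kappa|<1$, and $\Lambda$ is not real. Both properties persist when $\zeta$ is moved slightly outside the circle.

The damped recurrence is $x_{n+1}=(\Lambda-\beta_n)((1+\alpha)x_n-\alpha x_{n-1})$. Its coefficients never vanish, and its limiting characteristic roots satisfy $|\zeta|>1>|\alpha\Lambda/\zeta|$. By Perron's theorem [28, Chapter 8], such a recurrence has a solution with $x_{n+1}/x_n\to\zeta$. This solution is unbounded. ∎

## 5 Examples

The first example shows that Theorem 4.1 reaches methods that fail the test of Theorem 4.2. The second shows that nonlinear contractions are needed in Theorem 4.1(c).

**Example 5.1.** For $\alpha>0$ and $0<\theta\le1$, consider
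$$x_{n+1}=(1-\theta)x_n+\theta U_2\big(U_1x_n+\alpha(U_1x_n-U_1x_{n-1})\big),$$
with stored points $x_n$ and $U_1x_{n-1}$. If $\theta\alpha<1$, the scheme is regular and $c_1=c_2=\theta/(1-\theta\alpha)$. On the solutions (4.1) with $\zeta=e^{\mathrm i\omega}$,
$$\big(1+2\alpha(1+\alpha)(1-\cos\omega)\big)s_1^0+s_2^0=2(1-\cos\omega)\Big(\alpha(1+\alpha)-\frac{1-\theta}{\theta^2}\Big)|y^1|^2.$$
Thus (d) holds if $\theta(1+\alpha)\le1$, and damping gives strong convergence for all averaged data. The factor $\alpha$ may be arbitrarily large.

This range is exact. If $\theta(1+\alpha)>1$, then $k^2=(2-\theta)/(\theta(1+2\alpha))$ is less than $1$, and the contractions $U_1x=kx$, $U_2x=-kx$ produce the cycle $x_n=(-1)^n$.

For every $\alpha>0$, the varying maps $U_{1,n}=U_{2,n}=(-1)^nI$ give $x_{n+1}=(1+\theta\alpha)x_n+\theta\alpha x_{n-1}$, which is unbounded from positive initial values. So the test of Theorem 4.2 always fails.

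**Example 5.2.** Consider the scheme
$$8x_{n+1}-12x_n+6x_{n-1}-x_{n-2}=U_2\big(8U_1x_n-12U_1x_{n-1}+6U_1x_{n-2}-U_1x_{n-3}\big),$$
in which the old values of $U_1$ are stored. For affine averaged data, the sequence $\tilde x_n=8x_n-12x_{n-1}+6x_{n-2}-x_{n-3}$ eventually satisfies $\tilde x_{n+1}=U_2U_1\tilde x_n$, so it converges weakly to a common fixed point. The roots of $(2\zeta-1)^3$ lie inside the unit circle, so $x_n$ has the same limit. The scheme thus converges for all affine averaged data, and it is regular by Remark 3.5(c).

In (4.1) with $\zeta=e^{\mathrm i\omega}$, the amplitudes of $y^1$ and $y^1-g^1$ can be prescribed freely, and
$$s_2^0=-(5-4\cos\omega)^3s_1^0.$$
Choose these amplitudes to be $(2,1)$ at $\omega_1=2\pi/5$ and $(0,1)$ at $\omega_2=4\pi/5$. The two values of $s_1^0$ are $(3,-1)$. Those of $s_2^0$ are a positive multiple of $(-3,R)$, where
$$R=\Big(\frac{6+\sqrt5}{6-\sqrt5}\Big)^3>10.$$
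If $5\nmid\tau$, the weights $1-\cos\tau\omega_j$ are proportional to $(1,\varphi)$ or $(\varphi,1)$, where $\varphi=(3+\sqrt5)/2<3$. All four weighted sums are positive, so this is a spectral cycle.

By Step I of Theorem 4.1, two contractions of $\mathbb R^4$ fixing $0$ produce an orbit of period $5$. Experiments with fixed affine operators therefore cannot certify convergence, in any dimension.

## 6 Conclusion

For regular schemes with constant coefficients that evaluate each operator once, cycles are the only obstruction to convergence for all averaged data. Weak convergence for all such data is equivalent to strong convergence after Tikhonov damping. For compact families of coefficients, a finite-dimensional linear test is sufficient under Assumptions 3.2 and 3.3. This removes the safeguard from (1.2) in the range (4.12) when $t_n\to\infty$.

Theorem 4.1 makes no convergence assertion for operators that are merely nonexpansive, and we have not shown that the test of Theorem 4.2 is necessary. The results do not cover factors $\alpha_n\to1$ in (1.2), and they do not assert that inertia improves the rate of convergence.
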